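# LEARNING WITHOUT COMMITMENT IN QUADRATIC PRINCIPAL-AGENT GAMES: A SQUARE LAW FOR THE RATCHET EFFECT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal (P) who learns a private type from noisy observations of an agent (A) gives A a reason to distort them. We solve the resulting meta-game for a class of scalar quadratic-Gaussian incentive design problems with a fixed incentive slope. A best responds with discount horizon $L$, and P updates by Bayes' rule, correctly anticipating his behavior. We consider equilibria in which P's rule is affine in her observations and A's response to his type keeps its myopic sign. Over $T$ rounds, the regret of Bayesian mean feedback is zero, $\Theta(\log T+\min\{T,L\})$, or $\Theta(\log T+\min\{T,L^2\})$, according to the sign of one coefficient. In the last case, the types asymptotically pool for an explicit multiple of $L^2$ rounds while the posterior variance falls linearly. An agent who looks only $\sqrt T$ rounds ahead then forces linear regret. For sufficiently noisy observations, we obtain a similar dichotomy when P optimizes the intercept of her policy in every round.

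## 1 INTRODUCTION

In incentive design, P announces how her action will depend on A's action, so that A's self-interest leads him to the outcome she prefers. When she knows his type $\theta$, an affine rule often suffices, as shown in Başar (1984). When she does not, she may try to infer $\theta$ from repeated play. A forward-looking A then understands that what he does today sets his terms tomorrow.

Velicheti et al. (2026) studied this tension in a prototype quadratic game. They proved that explore-then-commit (ETC) has $O(\sqrt T)$ regret against a myopic A, and showed how a non-myopic A can defeat it. They also proposed updating the posterior in every round, and left open the meta-game between an adaptive P and a manipulating A. For the same costs, Güçlü et al. (2026) found the minimax regret when P commits to her estimator and A has a manipulation budget. Commitment also underlies the algorithms of Amin et al. (2013) and Haghtalab et al. (2022) for an agent with discount factor $\delta$. The latter delay the use of data, and in several games pay only an additive price that is nearly linear in $L=1/(1-\delta)$.

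A principal who cannot promise to ignore what she knows faces the ratchet effect of Freixas et al. (1985) and Laffont & Tirole (1988). Two qualitative results describe related games with noisy monitoring. For fixed $\delta$, private information eventually disappears in the reputation games of Cripps et al. (2004). As $\delta\to1$, no useful information is revealed in the two-type stopping game of Ekmekci et al. (2022). Regret depends on the quantity between these limits: *how long can an agent with horizon $L$ keep his type from a Bayesian principal?*

We answer this question for equilibria in which P's rule is affine in past observations and the incentive slope stays at its full-information value. A's deviations are unrestricted. In the prototype, which has one parameter $\beta>0$, the order of the regret is as follows.

| P's policy | $\beta<\sqrt3-1$ | $\beta>\sqrt3-1$ |
|---|---|---|
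| Bayesian mean feedback | $\log T+\min\{T,L^2\}$ | $\log T+\min\{T,L\}$ |
| Optimized intercept | $\log T+\min\{T,L\}$ | $\log T+\min\{T,L\}$ |

The second row requires sufficiently noisy observations. The right column concerns *monotone* equilibria, in which A's response to his type keeps its myopic sign. These always exist. We prove the results for a class of quadratic games that includes games in which even an optimizing P pays $L^2$. In the $L^2$ regime, we also find the leading constant and the learning curve.

Our equilibrium construction follows Kyle (1985), who solved a backward recursion for a linear equilibrium and found revelation at a constant rate over a fixed trading horizon. Related Gaussian models of signal jamming and signaling appear in Holmström (1999), Bonatti et al. (2017), Heinsalu (2018), and Cisternas & Kolb (2020). Our contribution is an analysis that is uniform in $T$ and $\delta$. To our knowledge, the $L^2$ time scale and the dichotomy in regret are new.

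## 2 Quadratic Incentive Games and Their Normal Form

The prototype has costs

$$c_P=(\theta-u-v)^2+2u^2+\beta v^2,\qquad c_A=(\theta-u-v)^2+v^2,\tag{1}$$

where $u$ and $v$ are the real actions of P and A. P observes $y=v+w$, with $w\sim\mathcal N(0,\sigma_w^2)$. Her cost is minimized at $u_p=\beta\theta/(3\beta+2)$ and $v_p=2\theta/(3\beta+2)$. The policy $u=u_p+Q^\star(y-v_p)$ with $Q^\star=(1-\beta)/\beta$ induces $v_p$ from a myopic A. Its expected cost is our baseline.

More generally, let $c_P,c_A$ be quadratic forms in $(u,v,\theta)$ that are strictly convex in $(u,v)$ and admit such a slope $Q^\star$. P uses policies $u=Q^\star y+m$. Up to terms that neither player controls, completing the square gives

$$\mathbb E_w[c_A]=\alpha_0(v-\alpha\theta-\alpha_1m)^2+\alpha_2m^2-\alpha_3\theta m,\qquad \alpha_0,\alpha_2>0.$$

Assume $\alpha\alpha_3\neq0$, and put

$$x=\frac{v-\alpha_1m}{\alpha},\qquad q=\frac{\alpha_3m}{2\alpha_0\alpha^2},\qquad \xi=\frac{y-\alpha_1m}{\alpha}.$$

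Thus P posts $q$, A chooses $x$, and $\xi$ is $x$ plus Gaussian noise of variance $\sigma^2=\sigma_w^2/\alpha^2$. After rescaling, A's cost is

$$\tfrac12(x-\theta)^2+\tfrac\mu2q^2-\theta q\tag{2}$$

for some $\mu>0$. A myopic A plays $x=\theta$, and the full-information policy has $q=\kappa\theta$ for a constant $\kappa$. The noise adds the same amount to P's expected cost under every policy. Her excess cost over the baseline is therefore

$$\Phi(x-\theta,\;q-\kappa\theta)$$

for a positive definite quadratic form $\Phi$. Güçlü et al. (2026) use a similar decomposition of (1).

In the prototype, $\alpha=-\alpha_1=\beta/(1+\beta^2)$, $q=\beta^2m$, and

$$v=\alpha(x-\mu q),\qquad \mu=\frac1{\beta^2},\qquad \kappa=\frac{\beta(\beta^2+2\beta-2)}{3\beta+2}.\tag{3}$$

## 3 The Repeated Game Without Commitment

Let $\theta\sim\mathcal N(z_0,\sigma_0^2)$ be known only to A, with $\sigma_0,\sigma_w>0$. The game lasts $T\ge2$ rounds, the noises are independent, and both players see each $\xi_t$. As in Velicheti et al. (2026), P learns from these observations and not from her realized costs. In each round, A minimizes his expected remaining cost, discounted by $\delta\in[0,1]$. Write

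$$L=\frac1{1-\delta}\in[1,\infty],\qquad n=\min\{T,L\},\qquad \mathrm{Regret}=\sum_{t=1}^T\mathbb E\,\Phi(x_t-\theta,q_t-\kappa\theta).$$

Let $z_{t-1}$ and $\hat x_t$ be the conditional means of $\theta$ and $x_t$ given $\xi_1,\dots,\xi_{t-1}$. Fix a real number $\chi$. An **equilibrium** consists of rules $q_t$, affine in $\xi_1,\dots,\xi_{t-1}$, and a best response of A among all strategies, under which

$$q_t=\kappa z_{t-1}+\chi(\hat x_t-z_{t-1}).\tag{4}$$

Two values of $\chi$ are of particular interest.

- With $\chi=0$, P inserts her correct posterior mean into the full-information policy. We call this *Bayesian mean feedback*.
- With $\chi=\chi^\star:=\arg\min_l\Phi(1,l)$, P minimizes her expected stage cost over the intercept.

Since (2) separates $x$ from $q$, A's strategy remains optimal after a deviation in $q_t$. Such a deviation therefore affects only the current round. Hence an equilibrium with $\chi=\chi^\star$ is a perfect Bayesian equilibrium of the game in which P chooses the intercept in every round, whatever her discount factor.

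**The equilibrium recursion.** Against affine rules, A faces a strictly convex linear-quadratic problem. His unique optimal action is affine in $\theta$ and the past observations. Let $a_t$ be its coefficient on $\theta$. The posterior after round $t$ is then $\mathcal N(z_t,\sigma_t^2)$, with $\sigma_t^2=\sigma^2/p_t$ and

$$p_t=p_{t-1}+a_t^2,\qquad g_t=a_t/p_t,\qquad z_t=z_{t-1}+g_t(\xi_t-\hat x_t).\tag{5}$$

Put $\omega_t=g_ta_t=1-p_{t-1}/p_t$ and $k(b)=\kappa+\chi(b-1)$.

Suppose that A's discounted cost after round $t$ is $\frac12K_t(z_t-\theta)^2-R_t\theta z_t$ plus a function of $\theta$. This holds at $T$ with $K_T=R_T=0$. Since $x_t-\hat x_t=a_t(\theta-z_{t-1})$, the expected derivative of this cost in $z_t$ is

$$\Lambda=-(1-\omega_t)K_t(\theta-z_{t-1})-R_t\theta.$$

The first-order condition $x_t=\theta-g_t\Lambda$ and (4) give

$$x_t=a_t(\theta-z_{t-1})+b_tz_{t-1},\qquad q_t=k_tz_{t-1},\qquad k_t=k(b_t),$$

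where

$$b_t=1+g_tR_t,\qquad a_t=b_t+g_t(1-\omega_t)K_t.\tag{6}$$

By the envelope theorem, A's cost from round $t$ onward has derivative $\mu k_t^2z_{t-1}-k_t\theta+(1-g_tb_t)\Lambda$ in $z_{t-1}$. The supposed form therefore persists, with

$$\begin{aligned}K_{t-1}&=\delta\big[\mu k_t^2+(1-g_tb_t)(1-\omega_t)K_t\big],\\ R_{t-1}&=\delta\big[k_t(1-\mu k_t)+(1-g_tb_t)R_t\big].\end{aligned}\tag{7}$$

Conversely, (6) implies $1-g_tb_t=(1-\omega_t)(1+g_t^2K_t)$. By induction, every solution of (5)–(7) has $K_t\ge0$ and $1-g_tb_t>0$. The first-order conditions are then sufficient, so every solution is an equilibrium.

Equation (6) rules out $a_t=0$. Call an equilibrium **monotone** if all $a_t>0$. In a monotone equilibrium, $a_t\ge b_t$.

**Existence.** Put $e_t=p_t-K_t-R_t$. Eliminating $a_t$ and $b_t$ from (6) gives

$$K_tp_tg_t^3+e_tg_t=1.$$

If $K_t>0$, this cubic has a unique positive root. If $K_t=0$, then (7) gives $R_t=0$ by induction, and the root is $1/p_t$. In both cases, the root depends continuously on the data.

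Start from a trial value of $p_T$, and run the recursion backward with this root for as long as $p_t>0$. Consider the set of trial values for which it reaches $t=0$ with a value above the prescribed $p_0=\sigma^2/\sigma_0^2$. This set is open and bounded below by $p_0$. It contains all large numbers, because $a_t\to1$ as $p_T\to\infty$. At its infimum, continuity keeps every $p_t$ at least $p_0$, and openness forces equality at $t=0$. This proves the following.

**Proposition 1** *The equilibria are exactly the solutions of (5)–(7) with $K_T=R_T=0$ and $p_0=\sigma^2/\sigma_0^2$. A monotone equilibrium exists for all $T$, $\delta$ and $\chi$.*

**Identities.** Define

$$h(b)=b+k(b),\qquad r(b)=k(b)(1-\mu k(b))-b(b-1),$$

$$f(b)=r(b)+(b-1)h(b)=k(b)\big(b-\mu k(b)\big).$$

Equation (6) yields

$$1/g_t=e_t+\omega_tK_t,\qquad \omega_t(1-\omega_t)K_t=a_t(a_t-b_t).\tag{8}$$

Substitute $g_tR_t=b_t-1$ and $g_t((1-\omega_t)K_t+R_t)=a_t-1$ in (7), and use (8). With $S_t=K_t+R_t$, we obtain

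$$R_{t-1}=\delta[R_t+r(b_t)],\qquad S_{t-1}=\delta[S_t+h(b_t)-a_t^2-\omega_t^2K_t],\tag{9}$$

$$e_{t-1}=(1-\delta)p_{t-1}+\delta[e_t-h(b_t)+\omega_t^2K_t].\tag{10}$$

Also, $1/p_{t-1}-1/p_t=g_t^2/(1-\omega_t)$, so

$$\sum_{t>s}g_t^2\le 1/p_s.\tag{11}$$

**Regret.** Since $\theta-z_{t-1}$ is orthogonal to $z_{t-1}$, round $t$ contributes

$$\Phi(a_t-1,-\kappa)\,\sigma_{t-1}^2+\Phi(1,\chi)(b_t-1)^2\,(z_0^2+\sigma_0^2-\sigma_{t-1}^2)\tag{12}$$

to the regret. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O,\lesssim,\asymp$ may depend on the game, the prior, the noise and $\chi$. They never depend on $T$, $\delta$ or the equilibrium.

If $\kappa=0$, then $K_t=R_t=0$ and $a_t=b_t=1$ throughout, so the regret is zero. If $\kappa\ne0$, the first term of (12) is $\asymp(1+a_t^2)/p_{t-1}$. Hence

$$\mathrm{Regret}\gtrsim T/p_T+\log(p_T/p_0)\gtrsim\log T.\tag{13}$$

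## 4 Uniform Bounds on Equilibrium Play

We make two assumptions from here on.

**(A1)** $\mu\kappa<1$ and $\mu\chi<1$.

**(A2)** Either $\chi=0$, or $p_0\ge p_\star$ for a sufficiently large $p_\star=p_\star(\mu,\kappa,\chi)\ge1$.

A's favorite value of $q$ is $\theta/\mu$. The first inequality in (A1) thus says that P's full-information choice has a smaller coefficient on $\theta$ than A would like.

Call the game **concealing** if $\kappa<\min\{0,\chi\}$, and **revealing** if $\kappa>0$ or $\chi<\kappa<0$. Besides $\kappa=0$, this leaves only the boundary $\kappa=\chi<0$, which we do not treat. Within this section, constants depend only on $(\mu,\kappa,\chi)$.

**Negative $\kappa$.** Set

$$b_\star=\frac{\mu(\kappa-\chi)}{1-\mu\chi}<0\quad\text{(concealing)},\qquad b_\star=1-\frac\kappa\chi\in(0,1)\quad\text{(revealing)}.$$

In the first case, $b-\mu k(b)=(1-\mu\chi)(b-b_\star)$, and $k<0$ on $[b_\star,1]$. In the second, $k(b)=\chi(b-b_\star)$, and $b-\mu k(b)>0$ on $[b_\star,1]$. We can therefore choose $b_-<b_\star$, of the same sign as $b_\star$, such that

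$$f(b)=-\phi(b)(b-b_\star),\qquad \phi\text{ continuous and positive on }[b_-,1].\tag{14}$$

Let $\bar a=1+\max_{[b_-,1]}|h|$. We claim that every equilibrium satisfies

$$p_t\le\bar a\,e_t,\qquad (b_--1)e_t\le R_t\le0\qquad(0\le t\le T).\tag{15}$$

Whenever (15) holds in round $t$, (8) gives $0<g_t\le1/e_t$. It follows that $0<a_t\le\bar a$ and $b_t\in[b_-,1]$.

First let $\chi=0$, so that $b_\star=\mu\kappa$. From (7),

$$S_{t-1}=\delta[\kappa+(1-g_tb_t)(S_t-\omega_tK_t)],$$

$$b_\star S_{t-1}-K_{t-1}=\delta(1-g_tb_t)\big[b_\star S_t-K_t+(1-b_\star)\omega_tK_t\big].$$

Induction gives $S_t\le0$ and $K_t\le b_\star S_t$. Thus $e_t=p_t+|S_t|$ and $0\le-R_t\le(1-b_\star)|S_t|$, which imply (15).

Now let $\chi\neq0$. The inequalities (15) define a convex cone containing $(p,p,0)$ for every $p>0$, so they hold at $T$. Suppose they hold at $t$. Then $g_t=O(1/p_0)$, and (8) gives $\omega_tK_t=O(1)$ and $\omega_t^2K_t=O(1/p_0)$. By (9) and (10), $(p_{t-1},e_{t-1},R_{t-1})$ is a convex combination of $(p_{t-1},p_{t-1},0)$ and

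$$(p_t,e_t,R_t)+\big(-a_t^2,\;-h(b_t)+\omega_t^2K_t,\;r(b_t)\big).$$

The increment is bounded, so it can violate a constraint only if that constraint has slack $O(1)$. There are three possibilities, in which the equalities hold up to $O(1/p_0)$.

- If $\bar ae_t-p_t=O(1)$, then $a_t=\bar a$, and the slack changes by $\bar a(\bar a-h(b_t))\ge1$.
- If $-R_t=O(1)$, then $b_t=1$, and the slack changes by $-f(1)>0$.
- If $R_t+(1-b_-)e_t=O(1)$, then $b_t=b_-$, and the slack changes by $f(b_-)>0$.

For large $p_\star$, no constraint is violated. This proves (15).

**Positive $\kappa$.** We claim that $R_t\ge0$ for all $t$ in every monotone equilibrium. For $\chi=0$, this follows from (7) and (A1).

Let $\chi\ne0$. Since $r(1)>0$, there is $C_1\ge1$ such that $r(b)\ge-C_1b(b-1)$ and $h(b)\le C_1b$ for all $b\ge1$. Put $\bar\omega=1/(2C_1)$ and $\eta=p_0^{-1/3}$. Our induction hypothesis is that $R_s\ge0$ and $\omega_s\le\bar\omega$ for all $s\ge t$. It holds at $T$, where $\omega_T=1/p_T$. It implies $a_s\ge b_s\ge1$ and $p_{s-1}\ge p_s/2$ for $s\ge t$.

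Since $1/g_t=a_t/\omega_t\ge C_1b_t$, we have $R_t\ge C_1b_t(b_t-1)$. Then (9) gives $R_{t-1}\ge0$.

It remains to bound $\omega_{t-1}$ when $t\ge2$. Using (8), rewrite (10) as

$$\frac{e_{s-1}}{p_{s-1}}=1-\delta+\delta\left[\frac{e_s}{p_s}+\frac{a_s-h(b_s)}{p_{s-1}}\right].\tag{16}$$

If $s\ge t$ and $e_{s-1}<0$, then (8) and (10) give

$$1/g_s<a_s(a_s-b_s)+h(b_s)\le Ca_s^2,$$

so $p_s\le Ca_s^3$. Consequently, in passing from $s$ to $s-1$, the negative part of $e_s/p_s$ grows by at most $Ca_s^2p_s^{-4/3}$. These quantities sum to $O(\eta)$, since $a_s^2=p_s-p_{s-1}$. Hence $e_s/p_s\ge-C\eta$ for all $s\ge t-1$.

Suppose that $\omega_{t-1}>\bar\omega$. By (8),

$$\frac{e_{t-1}+\omega_{t-1}K_{t-1}}{p_{t-1}}=\frac1{a_{t-1}}\le(\bar\omega p_0)^{-1/2}\le C\eta.$$

So both $K_{t-1}/p_{t-1}$ and $e_{t-1}/p_{t-1}$ are at most $C\eta$. Since $a_t/p_{t-1}\le2p_0^{-1/2}$, equation (16) gives $1-\delta\le C\eta$. Thus $\delta\ge1/2$ for large $p_\star$.

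Next, (6) and (7) give $K_{t-1}\ge\delta[\mu k_t^2+(a_t-b_t)^2]$. Because $\chi\ne0$, this implies $a_t^2\le C(1+K_{t-1})$, and so $\omega_t\le C\eta$. Finally, $K_{t-1}\ge\delta(1-\omega_t)^2K_t$. For large $p_\star$, (8) and (10) then yield

$$\frac1{g_{t-1}}\ge\delta\left[\frac1{g_t}-C_1a_t+\big(\bar\omega(1-\omega_t)^2-\omega_t\big)K_t\right]\ge\frac1{4g_t}.$$

Therefore $\omega_{t-1}=g_{t-1}^2p_{t-1}\le16\omega_t\le C\eta<\bar\omega$, a contradiction. This completes the induction, and we record both conclusions.

**Lemma 1** *Assume (A1)–(A2), and let the game be concealing or revealing. If $\kappa<0$, every equilibrium is monotone and satisfies (15), $a_t\le\bar a$ and $b_t\in[b_-,1]$. If $\kappa>0$, every monotone equilibrium has $R_t\ge0$ and $b_t\ge1$.*

## 5 The Case with a Revealing Agent

Fix a monotone equilibrium of a revealing game. Lemma 1 gives $a_t\ge b_t\ge c$, so $p_t\gtrsim1+t$. It also gives $|R_t|\le Cn$ through (9). Indeed, $r$ is bounded above, and either $R_t\ge0$ throughout or $b_t$ is bounded.

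Since $h(b_t)-a_t^2\le h(b_t)-b_t^2\le C$, equation (9) also gives $S_t\le Cn$. By (6), $a_t-1\le a_tS_t/p_t$. Therefore

$$a_t>2\ \Longrightarrow\ p_t\le Cn,\qquad\text{and hence}\qquad p_t\le C(n+t)\ \text{ for all }t.\tag{17}$$

**Upper bound.** By (17), the sum of $a_t^2$ over rounds with $a_t>2$ is $O(n)$. The first terms of (12) thus sum to $O(\log T+n)$.

For the second terms, (11) gives

$$\sum_{t>n}(b_t-1)^2=\sum_{t>n}g_t^2R_t^2\le Cn^2/p_{\lfloor n\rfloor}\le Cn.$$

If $\delta<1/2$, then $n<2$, and the same calculation bounds the entire sum. If $\delta\ge1/2$, use $(b-1)^2\le C-2r(b)$ and (9):

$$\sum_{t\le n}(b_t-1)^2\le Cn+\frac2\delta\sum_{t\le n}(\delta R_t-R_{t-1})\le Cn+C(1-\delta)n^2\le Cn.$$

**Lower bound.** By (13), we may assume that $n$ is large. Since $\sigma_0^2-\sigma_1^2\ge c$, equation (12) gives $\mathrm{Regret}\gtrsim\sum_{t\ge2}(b_t-1)^2$. Suppose this sum is at most $\varepsilon n$. For $2\le t\le n/2$, (9) gives

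$$R_t=\sum_{s>t}\delta^{s-t}\big[r(1)+O(|b_s-1|+|b_s-1|^2)\big].$$

Here $r(1)=\kappa(1-\mu\kappa)\ne0$, and the weights sum to $\asymp n$. By Cauchy–Schwarz, the error is $O(\sqrt\varepsilon\,n)$. So $|R_t|\ge cn$ for small $\varepsilon$. By (17), $g_t\ge c/n$.

Thus $|b_t-1|\ge c$ in all these rounds, with $c$ independent of $\varepsilon$. This is a contradiction for small $\varepsilon$, and the two bounds match.

**Theorem 1** *Under (A1)–(A2), every monotone equilibrium of a revealing game has*

$$\mathrm{Regret}\asymp\log T+\min\{T,L\}.$$

Here the posterior variance is $O(1/t)$, however patient A is. P learns the type quickly, but she pays for A's continuing efforts to influence her estimate.

## 6 The Case with a Concealing Agent

Fix any equilibrium of a concealing game, and define

$$\nu=-h(b_\star)=\frac{(1+\mu)(\chi-\kappa)}{1-\mu\chi}>0,\qquad \tau=\frac{\nu^2\sigma_0^2}{\sigma^2}L^2,\qquad N=\min\{T,\tau\}.\tag{18}$$

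By Lemma 1, $a_t$ and $b_t$ are bounded, and each round contributes $O(1)$ to the regret. Equations (8), (9) and (15) give

$$e_t\ge c,\qquad \frac1{g_t}=e_t+O(1),\qquad \omega_t^2K_t=O(1/e_t),\qquad e_t-p_t\le|R_t|\le C\min\{L,T-t\}.\tag{19}$$

**Step 1: an upper bound.** By (11), $\sum_{t>s}(b_t-1)^2\le CL^2/p_s$. This also bounds, up to a constant, the number of rounds after $s$ with $b_t<1/2$. In every other round $a_t\ge1/2$, so the first term of (12) is $O(\log(p_t/p_{t-1}))$. Since $p_T\le CT$,

$$\text{regret after round }s\ \le\ C\,(L^2/p_s+\log T).\tag{20}$$

Taking $s=0$, and using also the trivial bound $CT$, gives $\mathrm{Regret}\lesssim\log T+\min\{T,L^2\}$.

**Step 2: the backward dynamics.** Put $\hat b_t=1+R_t/e_t\in[b_-,1]$ and $d_t=|\hat b_t-b_\star|$. By (19), $b_t=\hat b_t+O(1/e_t)$. Substitute (9) and (10) in the identity

$$e_{t-1}(\hat b_{t-1}-\hat b_t)=R_{t-1}+(1-\hat b_t)e_{t-1}.$$

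Together with (10) itself, this gives

$$\begin{aligned}e_{t-1}(\hat b_{t-1}-\hat b_t)&=f(\hat b_t)+O(1/e_t+p_t/L),\\ e_{t-1}&=\delta e_t-h(\hat b_t)+O(1/e_t+p_t/L).\end{aligned}\tag{21}$$

Fix a small $\varepsilon>0$, then a sufficiently small $\lambda\in(0,\varepsilon]$. Let $L$ be sufficiently large in terms of these, allowing $L=\infty$. Only constants written $C_\varepsilon$ depend on $\varepsilon$ or $\lambda$.

Let $t_1$ be the last index with $p_{t_1}\le\lambda L$. Call an index $t\le t_1$

- *low* if $e_t<1/\lambda$;
- *settled* if $e_t\ge1/\lambda$ and $d_t\le\varepsilon$;
- *transient* otherwise.

Let $c_1$ be the minimum of $\phi$ in (14). If $1\le t\le t_1$ is not low, the errors in (21) are $O(\lambda)$, and $\max\phi\le e_{t-1}\le C/g_t$. Our choice of $\lambda$ then gives

$$d_{t-1}\le\Big(1-\frac{c_1}{e_{t-1}}\Big)d_t+\frac{c_1\varepsilon}{2e_{t-1}}.\tag{22}$$

**Step 3: the settled indices form an initial segment.** If $t\ge1$ is settled, then $d_{t-1}\le\varepsilon$ by (22). Also,

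$$e_{t-1}=\delta e_t+\nu+O(\varepsilon)\ge\delta/\lambda+\nu/2\ge1/\lambda.\tag{23}$$

So $t-1$ is settled. Let $t_0$ be the last settled index, or $0$ if there is none.

A low round has $g_t\ge c\lambda$, so (11) permits at most $C_\varepsilon$ low rounds. In a transient round, (22) gives $d_{t-1}\le d_t-c\varepsilon g_t$. Since $d_t$ and $g_t$ are bounded, telescoping yields

$$\sum_{t_0<t\le t_1}g_t\le C_\varepsilon,\qquad\text{and hence}\qquad p_{t_1}\le C_\varepsilon\,p_{t_0}.\tag{24}$$

The second inequality uses $\log(p_t/p_{t-1})\le Cg_t$.

**Step 4: the learning curve.** Suppose $t_0\ge1$. Iterating (23) gives

$$e_{t_0-j}=\delta^je_{t_0}+(\nu+O(\varepsilon))\sum_{i<j}\delta^i\ \ge\ c\min\{L,\;1/\lambda+j\}.\tag{25}$$

In a settled round,

$$\frac1{p_{t-1}}-\frac1{p_t}=\frac{g_t^2}{1-\omega_t}=\frac{1+O(\varepsilon)}{e_t^2}.$$

If $L=\infty$, these decrements sum to $O(\lambda)$ by (25).

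If $L<\infty$, put $J=\lceil L\log(1/\varepsilon)\rceil$. The last $J$ settled rounds contribute $O(\lambda+J/L^2)=O(\varepsilon)$. In all earlier rounds, $\delta^j\le\varepsilon$. Since $e_{t_0}\le CL$ by (19), equation (25) gives $e_t=(\nu+O(\varepsilon))L$ in those rounds. Each of them therefore contributes $(1+O(\varepsilon))/(\nu L)^2$.

The total decrement is at most $1/p_0$, so these relative errors add up to $O(\varepsilon)$. In both cases,

$$\frac{\sigma_t^2}{\sigma_0^2}=\frac{p_0}{p_t}=1-\frac t\tau+O(\varepsilon)\qquad(0\le t\le t_0).\tag{26}$$

This also holds trivially if $t_0=0$. In particular, $t_0\le(1+O(\varepsilon))N$.

**Step 5: the length of the settled segment.** There are two cases.

*(a) $p_0/p_{t_0}\le\varepsilon$.* Then (26) forces $\tau<\infty$ and $t_0=(1+O(\varepsilon))\tau$. Thus $N\asymp L^2$ and $p_{t_0}\le L\lesssim\sqrt N$. By (20), the regret after $t_0$ is $O(\varepsilon N+\log T)$.

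*(b) $p_0/p_{t_0}>\varepsilon$.* Then (24) gives $p_{t_1}\le C_\varepsilon$. If $t_1<T$, we would also have $p_{t_1}>\lambda L-\bar a^2$, which is impossible for large $L$. So $t_1=T$ and $p_T\le C_\varepsilon$. By (19), $g_t\ge1/(C_\varepsilon+C(T-t))$. Divergence of the harmonic series and (24) then give $T-t_0\le C_\varepsilon$.

Now let $T$ also be large in terms of $\varepsilon$. In both cases,

$$t_0=(1+O(\varepsilon))N,\qquad \sum_{t\le t_0}a_t\le\sqrt{t_0p_{t_0}}\le\varepsilon N,$$

and the regret after $t_0$ is $O(\varepsilon N+\log T)$. Up to $t_0$, we have $b_t=b_\star+O(\varepsilon)$ and (26). Substituting these estimates in (12), summing, and letting $\varepsilon\to0$ gives (27) and (28) below.

In particular, the first $t_0$ rounds cost at least $cN$ once $T$ and $L$ exceed a constant. Otherwise $\min\{T,L^2\}$ is bounded, and (13) supplies the lower bound.

Finally, suppose $T\le\tau/2$, and fix a small $\varepsilon$. For large $L$, case (a) is impossible, so $p_T\le C$. For bounded $L$, the horizon $T$ is bounded, so again $p_T\le C$. We have now established our main result.

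**Theorem 2** *Under (A1)–(A2), the following hold for every equilibrium of a concealing game, with $\tau$ and $N$ as in (18).*

*(i)* $\mathrm{Regret}\asymp\log T+\min\{T,L^2\}$.

*(ii) As $T,L\to\infty$ at any relative rate, with $L=\infty$ allowed, and uniformly over equilibria,*

$$\frac1N\sum_{t\le N}\left[a_t+|b_t-b_\star|+\Big|\frac{\sigma_t^2}{\sigma_0^2}-\Big(1-\frac t\tau\Big)\Big|\right]\to0.\tag{27}$$

*Moreover, with $\rho=N/(2\tau)$,*

$$\mathrm{Regret}=(1+o(1))\,N\Big[\Phi(1,\kappa)(1-\rho)\sigma_0^2+\Phi(1,\chi)(1-b_\star)^2(z_0^2+\rho\sigma_0^2)\Big]+O(\log T).\tag{28}$$

*(iii) If $T\le\tau/2$, then $\sigma_T^2\ge c$. In particular, when $\delta=1$, the posterior variance stays bounded away from zero however long the game lasts.*

The square has a simple interpretation. A unit change in A's action moves P's estimate by $g_t$, and A cares about the consequences for about $L$ rounds. At $g_t\approx1/(\nu L)$, this concern cancels the effect of his type on his action. The posterior variance falls by about $\sigma^2g_t^2$ per round, so exhausting it takes order $L^2$ rounds.

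## 7 The Prototype Game Revisited

In the prototype,

$$\Phi(j,l)=3U^2+2UV+(1+\beta)V^2,\qquad V=\alpha(j-\mu l),\quad U=Q^\star V+\mu l.$$

Differentiation gives $\partial_l\Phi=2\alpha\mu(3\beta+2)U$, and hence $\chi^\star=\beta(\beta-1)/(\beta+1)$. The corresponding policy sets the conditional mean of $U$ to zero:

$$u_t=\frac{\beta z_{t-1}}{3\beta+2}+Q^\star(y_t-\hat v_t),\tag{29}$$

where $\hat v_t$ is P's forecast of $v_t$. Bayesian mean feedback differs only in using the desired action $2z_{t-1}/(3\beta+2)$ in place of $\hat v_t$.

By (3), assumption (A1) holds for both policies and all $\beta>0$. Also, $\kappa$ has the sign of $\beta-(\sqrt3-1)$, and

$$\kappa-\chi^\star=\frac{\beta^2(1+\beta^2)}{(3\beta+2)(1+\beta)}>0.$$

So the prototype is never concealing under (29). Under Bayesian mean feedback with $\kappa<0$, we have $b_\star=\mu\kappa$ and

$$v_t=\alpha\big[a_t(\theta-z_{t-1})+(b_t-b_\star)z_{t-1}\big].$$

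Theorems 1 and 2 now specialize as follows.

**Corollary 1** *Consider the game (1).*

*(i) Under Bayesian mean feedback with $\beta<\sqrt3-1$, every equilibrium has $\mathrm{Regret}\asymp\log T+\min\{T,L^2\}$, and*

$$\tau=\left(\frac{2-2\beta-\beta^2}{3\beta+2}\cdot\frac{\sigma_0}{\sigma_w}\right)^2L^2.$$

*Moreover, $\frac1N\sum_{t\le N}\mathbb E[v_t^2]\to0$ as $T,L\to\infty$.*

*(ii) Under Bayesian mean feedback with $\beta>\sqrt3-1$, every monotone equilibrium has $\mathrm{Regret}\asymp\log T+\min\{T,L\}$.*

*(iii) Under (29), if $\beta\ne\sqrt3-1$ and $\sigma_w/\sigma_0$ exceeds a constant depending on $\beta$, every monotone equilibrium has $\mathrm{Regret}\asymp\log T+\min\{T,L\}$.*

*At $\beta=\sqrt3-1$, both policies have zero regret.*

In case (i), A hides by doing almost nothing for $N$ rounds. Bayesian mean feedback keeps $O(\sqrt T)$ regret exactly when $L\lesssim T^{1/4}$, and has linear regret exactly when $L\gtrsim\sqrt T$.

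The remedy in (iii) does not work in every game. Take $c_A=(v-\theta)^2+(u-\theta)^2$ and $c_P=(v-\theta)^2+(u+\theta)^2$. Then $Q^\star=0$, $\mu=1$, $\kappa=-1$ and $\chi^\star=0$. Here Theorem 2 describes perfect Bayesian equilibria, at every noise level.

Commitment does remove the square, by the delay device of Haghtalab et al. (2022). Let $0<\delta<1$, $H=\lceil\sqrt T\rceil$ and $D=\lceil2L\log T\rceil$. Suppose P commits to $q_t=\kappa z_0$ until round $H+D$, and afterward to $\kappa$ times the average of $\xi_1,\dots,\xi_H$. A plays myopically after round $H$. Comparing his optimal strategy with myopic play in (2) gives

$$\delta^H\sum_{t\le H}\mathbb E(x_t-\theta)^2\le CT\delta^{H+D}\le C\delta^H/T.$$

P's estimate therefore has mean squared error $O(1/H)$, and her regret is $O(\sqrt T+L\log T)$. In a concealing game with $\sqrt T\le L\ll T/\log T$, this delayed ETC has sublinear regret, while the Bayesian principal has linear regret.

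## 8 Discussion and Conclusion

We have determined the order of a Bayesian principal's regret in equilibrium with a discounting agent, for a class of scalar quadratic games. Anticipating manipulation correctly does not protect her from it. In revealing games, she learns quickly and pays a price linear in A's horizon. In concealing games, A's actions become nearly uninformative, and the price is quadratic.

Our bounds hold across the equilibria specified in the theorems, and we do not claim uniqueness. They do not cover equilibria with nonlinear rules for P, a slope that she re-optimizes, games outside (A1), or the boundary $\kappa=\chi<0$. We also do not know whether the noise condition in (A2) can be removed. Vector types are a natural next question, since A may wish to reveal some directions and conceal others, while correlation lets P learn about one from another.
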